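# How Many Random Coefficients Can a Specification Test Detect?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many continuously distributed random coefficients are needed to reproduce the data of a random coefficient model, when the population may also be split into countably many latent classes. The model is linear in the coefficients, the regressors are exogenous, and the coefficients have a continuous density with exponentially decaying tails. The answer is an integer $\kappa$ that depends only on the design. With $\kappa$ random coefficients per class, the distribution of the data is reproduced exactly. With fewer, a pointwise consistent test rejects. Suppose that the support of the regressors has an interior point. Then $\kappa=1$ in the heterogeneous QUAIDS model and in every single-equation complete polynomial model of even degree, whereas $\kappa=m+1$ for odd degree and $m$ regressors. In complete polynomial systems, one unobservable per equation suffices exactly when the degree is even or the Hurwitz–Radon divisibility condition holds, even if the unobservables may enter the coefficients through any $C^1$ map. Some regularity of the density is essential: the QUAIDS model is point identified on an $L^1$-dense set of densities.

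**Keywords:** Random coefficients, specification testing, dimension of heterogeneity, observational equivalence, latent classes, consumer demand.

*JEL classification:* C12, C14

## 1 Introduction

Every additional dimension of unobserved heterogeneity makes a nonparametric model harder to estimate. It is therefore useful to know how many dimensions the data require. Breunig and Hoderlein [2016] propose tests of whether a coefficient is fixed or random, with the aim of reducing this number. A rejection shows that the coefficient varies. It does not show that the coefficient adds a continuous dimension, since it may differ only across discrete types, or move together with other coefficients. This paper asks how many continuous dimensions the data can ever show to be necessary.

We consider the model

$$Y=G(X)B, \tag{1.1}$$

where $Y\in\mathbb R^r$, the regressors $X\in\mathbb R^m$ are independent of the coefficients $B\in\mathbb R^d$, and $G$ is a known matrix function. If the distribution of $B$ is point identified and has a density, the answer is $d$. But Breunig and Hoderlein also apply their tests to models that are only partially identified, and their leading case is the heterogeneous version of the QUAIDS model of Banks et al. [1997],

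$$Y=B_0+B_1X+B_2X^2. \tag{1.2}$$

This model illustrates our result. Let $W$ be uniform on the unit ball of $\mathbb R^3$ and let $B=(W_1,\sqrt2W_2,W_3)'$. The vector $(1,\sqrt2x,x^2)$ has length $1+x^2$. By rotational symmetry, the data have the same distribution as under $Y=(1+X^2)W_1$. Three random coefficients thus look exactly like one.

We show that symmetry is not needed. Whenever $B$ has a continuous density, the data from (1.2) are distributed exactly as under

$$Y=b_{0J}+b_{1J}X+b_{2J}X^2+s_J(1+X^2)U. \tag{1.3}$$

Here $J$ takes countably many values, and $U$ is a scalar error, independent of $J$, with any smooth compactly supported density chosen in advance. The heterogeneous QUAIDS model is then a mixture of heteroskedastic regressions with fixed coefficients.

One might suspect that countably many classes can absorb any number of dimensions. They cannot. We attach to each design an integer $\kappa$, which is, roughly, the smallest number of linear combinations of the regressors with no common real zero, including zeros at infinity. For every continuous density with exponentially decaying tails, $\kappa$ random coefficients per class are sufficient and $\kappa-1$ are not. If the support of $X$ has an interior point, scalar polynomial models in one regressor of degrees $1,2,3,4,\dots$ have $\kappa=2,1,2,1,\dots$.

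**Extensions.** Under the same conditions, we study systems of $r$ complete polynomial equations in $m$ regressors. We ask whether $r$ unobservables suffice if they may enter the coefficients through an arbitrary $C^1$ map. For even degree they do. For odd degree they do if and only if $r$ is a multiple of $a(m)$, where $a(1),a(2),\dots=2,4,4,8,8,8,8,16,\dots$ is the sequence from the Hurwitz–Radon theorem. In particular, $r\ge2$ linear equations with $r$ coefficients each, counting the intercept, can be rationalized by $r$ unobservables exactly when $r$ is 2, 4 or 8.

We also show that the regularity of the density matters. Suppose that $B$ is bounded in (1.2), and that at one value of $X$ the distribution of $Y$ has no uniform component. Then the whole distribution of $B$ is point identified.

**Related Literature.** In the linear model the coefficient density is identified under support and tail conditions; see Hoderlein et al. [2010] and Masten [2018]. Identification fails when the regressors satisfy a polynomial equation. This goes back to work on the Cramér–Wold theorem by Bélisle et al. [1997] and Cuesta-Albertos et al. [2007], and is developed for random coefficients by Masten [2018] and Gaillac and Gautier [2021]. Hoderlein et al. [2017] show a related failure in the triangular model. Hermann and Holzmann [2023] characterize when the covariance matrix of the coefficients is identified, and Cholaquidis [2026] gives sharp stability bounds in identified designs. These results settle whether the identified set is a single point. The usual counterexample adds a small smooth perturbation to a smooth density, and so preserves its dimension. To our knowledge, the smallest dimension attained in the identified set has not been determined before.

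Hausman and Newey [2016] show that, with two goods, demand with general heterogeneity is observationally equivalent to quantile demand, which has a scalar unobservable. Quantile curves are generally not polynomials, so this reduction leaves the model, while ours stays within it. Fox and Gandhi [2011] identify a countable distribution of analytic demand functions. Equation (1.3) shows that one continuous error per type already reproduces every continuous QUAIDS population. Blundell et al. [2017] study demand systems that are invertible in the unobservables, which motivates the case of one unobservable per equation.

Several of our tools are borrowed. Gutmann et al. [1991] replace a bounded density by an indicator function with the same finite set of marginals, which is a result of a similar kind. Arroyo-Rabasa et al. [2019] determine the dimension of rectifiable parts of measures annihilated by a differential operator through a condition on normal spaces that resembles Definition 1 below. Our test follows the scheme of Dembo and Peres [1994]. The topological step for systems is classical and is due to Adams [1962] and Adams et al. [1965].

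**Overview of Paper.** Section 2 defines $\kappa$ and proves that it is the critical dimension. Section 3 computes it for additive models and for systems. Section 4 returns to consumer demand, and Section 5 concludes. Proofs are in the appendix.

## 2 The Critical Dimension and its Testability

### 2.1 Hypotheses on the Number of Random Coefficients

Our main hypothesis is

$$H_{\rm class}(k):\quad B \text{ is concentrated on countably many affine subspaces of dimension at most } k.$$

It says that within each latent class all but $k$ linear combinations of the coefficients are fixed. With one class and a coordinate subspace, it is the degeneracy hypothesis of Breunig and Hoderlein [2016]. For $k\ge1$ we also consider

$$H_{\rm smooth}(k):\quad B \text{ is concentrated on } \beta(\mathbb R^k) \text{ for some } C^1 \text{ map } \beta:\mathbb R^k\to\mathbb R^d.$$

The first hypothesis implies the second. Indeed, cover the subspaces by countably many affine images of the unit ball of $\mathbb R^k$, place the corresponding affine maps on well separated balls, and join them by smooth cutoffs.

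### 2.2 The Critical Dimension

Let $\mathcal X$ be the support of $X$, and define

$$\Gamma=\{G(x)'t:\ x\in\mathcal X,\ t\in\mathbb R^r\}.$$

**Assumption 1.** *(i) $X$ is independent of $B$. (ii) $G$ is continuous and $\Gamma$ spans $\mathbb R^d$.*

Part (ii) rules out multicollinearity. Write $\varphi_B$ for the characteristic function of $B$. We call a vector $B^*$, independent of $X$, *equivalent* to $B$ if it generates the same distribution of $(Y,X)$. Since $E[\exp(it'Y)|X=x]=\varphi_B(G(x)'t)$, this holds if and only if $\varphi_{B^*}=\varphi_B$ on $\Gamma$.

Let $V\subset\mathbb R^d$ be the set of common real zeros of all polynomials that vanish on $\Gamma$. As $\Gamma$ is invariant under multiplication by real numbers, so is $V$, and it suffices to use homogeneous polynomials in its definition.

**Definition 1.** *A $d\times k$ matrix $\Lambda$ is admissible if $\Lambda'\xi\ne0$ for all $\xi\in V\setminus\{0\}$. The critical dimension $\kappa$ is the smallest $k$ for which an admissible matrix exists.*

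Clearly $1\le\kappa\le d$, and an admissible matrix with $\kappa$ columns has full column rank.

**Example 1** (Linear model). *If $Y=B_0+X'B_1$ and $\mathcal X$ has an interior point, then so does $\Gamma$. Hence $V=\mathbb R^d$ and $\kappa=d$.*

**Example 2** (QUAIDS). *In (1.2), every $\xi\in V$ satisfies $\xi_0\xi_2=\xi_1^2$. If also $\xi_0+\xi_2=0$, then $\xi_0^2+\xi_1^2=0$ and so $\xi=0$. Hence $\Lambda=(1,0,1)'$ is admissible and $\kappa=1$.*

### 2.3 Observational Equivalence at the Critical Dimension

**Assumption 2.** *$B$ has a lower semicontinuous density $f_B$.*

This covers every density that is continuous almost everywhere, since such a density agrees almost everywhere with its lower semicontinuous envelope. No condition on the tails is needed for our first result.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold. Let $\Lambda$ be an admissible $d\times k$ matrix of rank $k$, let $U$ have any probability density $f_U\in C_c^\infty(\mathbb R^k)$, and let $\epsilon>0$. Then there are vectors $b_j$, scales $s_j>0$ and a countably valued $J$, with $J$, $U$ and $X$ independent, such that*

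$$B^*=b_J+s_J\Lambda U$$

*is equivalent to $B$. Moreover, $f_B(B^*)>0$ with probability one, and $|Eh(B^*)-Eh(B)|\le\epsilon$ for every bounded 1-Lipschitz function $h$.*

All classes share the same loadings and the same error distribution. Any restriction on individual behavior that holds on $\{f_B>0\}$ is inherited by $B^*$.

The proof has two steps. We first construct a continuous, compactly supported function $\rho$ whose Fourier transform agrees on $V$ with the characteristic function of $\Lambda U$. This function may take negative values. We then subtract small copies of $\rho$ from $f_B$ without making it negative, and replace each by a copy of the distribution of $\Lambda U$. Each round converts a fixed fraction of the remaining mass.

**Remark 2.1** (The number of classes). *Finitely many classes do not suffice in general. In (1.2), let $\mathcal X$ be infinite and let $B$ be uniform on the unit ball. The largest value of $Y$ given $X=x$ is $(1+x^2+x^4)^{1/2}$. An equivalent $B^*$ is bounded. If it were concentrated on finitely many lines, this value would be a maximum of finitely many quadratics. Then $1+x^2+x^4$ would be the square of a polynomial, although its roots are simple.*

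### 2.4 Refutation below the Critical Dimension

**Assumption 3.** *$B$ has a density with $f_B(b)\le C\exp(-\|b\|/C)$ for some $C>0$.*

This ensures that the data determine $\varphi_B$ on all of $V$. It holds for bounded densities with compact support and for nondegenerate normal distributions.

**Theorem 2.2.** *Let Assumptions 1 and 3 hold, let $B^*$ be any vector equivalent to $B$, and let $k<\kappa$.*

*(i) $B^*$ assigns probability zero to every affine subspace of dimension at most $k$.*

*(ii) Let $k\ge1$ and suppose that one of the following holds:*

- *(a) $V$ contains a linear subspace of dimension $k+1$;*
- *(b) every point of $V$ lies in a $k$-dimensional linear subspace contained in $V$.*

*Then $P(B^*\in\beta(\mathbb R^k))=0$ for every $C^1$ map $\beta:\mathbb R^k\to\mathbb R^d$.*

Condition (b) always holds for $k=1$. Together, the two theorems answer our question.

**Corollary 2.1.** *Under Assumptions 1–3, some vector equivalent to $B$ satisfies $H_{\rm class}(k)$ if and only if $k\ge\kappa$. The same is true of $H_{\rm smooth}(k)$ if $\kappa\le2$, or if (a) or (b) holds for $k=\kappa-1$.*

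### 2.5 Consistency against a Fixed Alternative

Let $(Y_j,X_j)$, $j\le n$, be an i.i.d. sample. The null set $\mathcal P_0(k)$ consists of the distributions with a finite mean that satisfy $H_{\rm class}(k)$. The alternative set $\mathcal P_1$ consists of those that satisfy Assumptions 2 and 3.

For a distribution $\mu$ on $\mathbb R^d$ with characteristic function $\varphi_\mu$, and a strictly positive probability density $\varpi$ on $\mathbb R^{m+r}$, define

$$S_n(\mu)=\int\Big|n^{-1}\sum_{j=1}^n e^{is'X_j}\big\{e^{it'Y_j}-\varphi_\mu(G(X_j)'t)\big\}\Big|^2\varpi(s,t)\,d(s,t).$$

This is an integrated moment version of the distance used by Breunig and Hoderlein [2016]. We minimize it over two increasing sequences of sets:

- $\mathcal C_l$ contains the distributions with $\int\|b\|d\mu\le l$ that put mass at least $1/l$ on some $k$-dimensional affine subspace.
- $\mathcal D_l$ contains the distributions with a density bounded by $l\exp(-\|b\|/l)$.

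Let $\hat l_0$ be the first integer $l\ge1$ with $\inf_{\mathcal C_l}S_n\le n^{-1/2}$, or $\infty$ if there is none. Define $\hat l_1$ in the same way from $\mathcal D_l$. We reject if $\hat l_1<\hat l_0$.

**Theorem 2.3.** *Let Assumption 1 hold.*

*(i) If $k<\kappa$, the rejection probability of this test tends to zero under each element of $\mathcal P_0(k)$, and to one under each element of $\mathcal P_1$.*

*(ii) If $k\ge\kappa$, then at every sample size, any test of level $\alpha$ for $\mathcal P_0(k)$ has power at most $\alpha$ against every element of $\mathcal P_1$.*

The consistency in (i) is pointwise. We do not claim uniform control of size.

## 3 Extensions

We now compute $\kappa$ for two families of polynomial designs.

**Assumption 4.** *$\mathcal X$ has an interior point.*

For polynomial $G$, this implies that $V$ contains the closure of $\{G(x)'t:x\in\mathbb R^m,\ t\in\mathbb R^r\}$.

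### 3.1 Additive Polynomial Models

Consider

$$Y=B_0+\sum_{j=1}^m\sum_{l=1}^{p_j}B_{jl}X_j^l,\qquad p_j\ge1. \tag{3.1}$$

**Proposition 1.** *Under Assumption 4, model (3.1) has $\kappa=m$ if at least one degree $p_j$ is even, and $\kappa=m+1$ otherwise. In both cases $V$ contains a linear subspace of dimension $m$.*

The element-wise quadratic model of Breunig and Hoderlein [2016] has $2m+1$ coefficients. Under Assumptions 1–4, its data require exactly $m$ dimensions, under either of our hypotheses.

### 3.2 Application to Systems of Equations

Let each of $r$ outcomes be a complete polynomial of degree $p\ge1$ in $m\ge1$ regressors, with its own coefficients:

$$Y_i=\sum_{|\alpha|\le p}B_{i\alpha}X^\alpha,\qquad i=1,\dots,r. \tag{3.2}$$

Here $d=r\binom{m+p}{p}$. Define $a(m)=2^{c(m)}$, where $c(m)$ is the number of integers in $\{1,\dots,m\}$ that are congruent to $0$, $1$, $2$ or $4$ modulo 8.

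**Theorem 3.1.** *Consider (3.2) under Assumption 4.*

*(i) If $p$ is even, then $\kappa=r$.*

*(ii) If $p$ is odd, then $\max(r,m+1)\le\kappa\le r+m$, and $\kappa=r$ if and only if $a(m)$ divides $r$.*

*(iii) Condition (b) of Theorem 2.2 holds for all $1\le k\le r$.*

**Corollary 3.1.** *Under Assumptions 1–4, the data from (3.2) can be generated by coefficients satisfying $H_{\rm smooth}(r)$ if and only if $p$ is even or $a(m)$ divides $r$. For $p=1$ and $r=m+1$, this happens if and only if $r\in\{2,4,8\}$.*

**Example 3** (Bivariate system). *Breunig and Hoderlein [2016] consider $Y_1=B_0+B_1X$ and $Y_2=B_2+B_3X$. Here $\kappa=2$. Under Assumptions 1 and 2, the data are distributed as under*

$$Y_1=b_{0J}+b_{1J}X+s_J(U_1+XU_2),\qquad Y_2=b_{2J}+b_{3J}X+s_J(U_2-XU_1).$$

*The errors enter through complex multiplication. Quaternions and octonions play this role for $r=4$ and $r=8$.*

Table 1 collects the main cases.

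| Model | $d$ | $\kappa$ | Same threshold for $H_{\rm smooth}$ |
|---|---|---|---|
| One linear equation | $m+1$ | $m+1$ | yes |
| One element-wise quadratic equation | $2m+1$ | $m$ | yes |
| One complete polynomial, $p$ even | $\binom{m+p}{p}$ | $1$ | yes |
| One complete polynomial, $p\ge3$ odd | $\binom{m+p}{p}$ | $m+1$ | yes if $m=1$, otherwise not settled |
| $r$ equations, one regressor, $rp$ even | $r(p+1)$ | $r$ | yes |
| $r$ equations, one regressor, $rp$ odd | $r(p+1)$ | $r+1$ | yes |

Table 1: *The number of dimensions that the data require under Assumptions 1–4.*

## 4 Application: Consumer Demand

Let $Y$ be a budget share and $X$ log total expenditure. Example 2 and Theorem 2.1 give the representation (1.3). Under Assumptions 1 and 2, no cross section can therefore refute that households fall into countably many types, within which quadratic Engel curves never cross. If all Engel curves with $f_B(b)>0$ take values in $[0,1]$ on $\mathcal X$, so do those of the new population.

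The conclusion does not carry over to cubic Engel curves. Under Assumptions 1, 3 and 4, Theorem 2.2 shows that no positive fraction of an equivalent cubic population can be described by a $C^1$ function of one unobservable.

Our last result shows that Assumption 2 cannot be dropped. We say that a distribution on $\mathbb R$ has a *uniform component* if it dominates a positive multiple of Lebesgue measure on some nondegenerate interval.

**Proposition 2.** *Consider (1.2) under Assumptions 1 and 4, with $B$ bounded. Suppose that for one $x_0\in\mathbb R$ the distribution of $B_0+B_1x_0+B_2x_0^2$ has no uniform component. Then every equivalent $B^*$ has the same distribution as $B$. The densities that satisfy these conditions are $L^1$-dense in the set of all probability densities on $\mathbb R^3$.*

For $x_0\in\mathcal X$ the condition concerns an observable distribution. Thus the QUAIDS data require one dimension when the density is continuous, and three dimensions after a suitable, arbitrarily small, change of the density in total variation.

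## 5 Conclusion

For continuous densities with exponentially decaying tails, the number of random coefficients per latent class that the data require is fixed by the design. It is often much smaller than the number of coefficients in the model, and in polynomial models it depends on the parity of the degree.

Two points remain open. The threshold for $H_{\rm class}$ is $\kappa$ in every design, but for $H_{\rm smooth}$ we have shown this only in the cases of Corollary 2.1. For a cubic in two regressors, for instance, we do not know whether curved surfaces can lower it from three to two. Also, Theorem 3.1 only bounds $\kappa$ for general systems of odd degree. For $p=1$, its exact value is the smallest $k$ admitting a nonsingular bilinear map $\mathbb R^r\times\mathbb R^{m+1}\to\mathbb R^k$, which is a classical problem in topology.

## Mathematical Appendix

We write $(\mathcal Ff)(\xi)=\int e^{i\xi'b}f(b)db$ and $D=i\nabla$, so that $\mathcal F(Q(D)f)=Q\cdot\mathcal Ff$ for every polynomial $Q$. The orthogonal projection onto a subspace $W$ is $\Pi_W$. Lemmas A.1–A.3 are proved in the Technical Appendix.

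### Proofs of Section 2.

PROOF OF THEOREM 2.1. Let $\rho$ be the function from Lemma A.1, and put $\delta=\epsilon/(1+\|\rho\|_1)$. Starting from $f_0=f_B$, apply Lemma A.2 repeatedly, stopping if the remainder has integral zero. After $n$ rounds,

$$f_B=f_n+\sum_{j\le N_n}\pi_j\rho_j,\qquad f_n\ge0,\qquad \int f_n\le(1-\theta)^n, \tag{A.1}$$

where $\rho_j(b)=s_j^{-d}\rho((b-b_j)/s_j)$ and $\pi_j>0$. Since $\int\rho_j=1$, the $\pi_j$ from all rounds sum to one. Let $P(J=j)=\pi_j$.

If $\xi\in V$, then $s_j\xi\in V$. Lemma A.1 therefore gives

$$(\mathcal F\rho_j)(\xi)=e^{i\xi'b_j}(\mathcal F\rho)(s_j\xi)=E\exp\big(i\xi'(b_j+s_j\Lambda U)\big).$$

Take Fourier transforms in (A.1) and let $n\to\infty$. As $|\mathcal Ff_n|\le\int f_n\to0$, we obtain $\varphi_B=\varphi_{B^*}$ on $V\supset\Gamma$.

Each round changes $f_n$ only on cubes contained in $\{f_n>0\}$. By induction, all the cubes $K_j$ lie in $\{f_B>0\}$. Since $b_j+s_j\Lambda U\in K_j$, we have $f_B(B^*)>0$.

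Finally, let $h$ be bounded and 1-Lipschitz. The cube $K_j$ has diameter at most $\delta$, so

$$\Big|\int h\rho_j-h(b_j)\Big|\le\delta\|\rho\|_1,\qquad |Eh(b_j+s_j\Lambda U)-h(b_j)|\le\delta.$$

Summing with weights $\pi_j$ and using (A.1) gives $|Eh(B)-Eh(B^*)|\le\epsilon$. $\square$

PROOF OF THEOREM 2.2. (i) Write the subspace as $b+\operatorname{range}(\Lambda)$, where $\Lambda$ has $k$ columns. Since $k<\kappa$, there is a nonzero $\xi\in V$ with $\Lambda'\xi=0$. By Lemma A.3,

$$P\big(B^*\in b+\operatorname{range}(\Lambda)\big)\le P(\xi'B^*=\xi'b)=P(\xi'B=\xi'b)=0.$$

(ii) Suppose (a) holds, with subspace $W$. By Lemma A.3, $\Pi_WB^*$ has a density on $W$. The set $\Pi_W\beta(\mathbb R^k)$ is a $C^1$ image of $\mathbb R^k$ in a space of dimension $k+1$, so it is a null set. This proves the claim.

Now suppose (b) holds. By Lemma A.3 and Assumption 3, for every $k$-dimensional subspace $W\subset V$ the density of $\Pi_WB^*$ is bounded by

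$$C_1=\int_{\mathbb R^{d-k}}Ce^{-\|z\|/C}dz,$$

which does not depend on $W$.

Fix a compact cube $K\subset\mathbb R^k$. On $K$, let the Jacobian $\nabla\beta$ have norm at most $A$ and modulus of continuity $\omega$. Divide $K$ into $n^k$ equal cubes of diameter $h=\operatorname{diam}(K)/n$, and let $K'$ be one of them, with center $u_0$.

The $d\times k$ matrix $\nabla\beta(u_0)$ is not admissible. Hence there is a unit vector $\xi\in V$ with $\xi'\nabla\beta(u_0)=0$. For $u\in K'$,

$$|\xi'(\beta(u)-\beta(u_0))|\le h\,\omega(h),\qquad\|\beta(u)-\beta(u_0)\|\le Ah.$$

Choose a $k$-dimensional subspace $W$ with $\xi\in W\subset V$. Then $\Pi_W\beta(K')$ lies in a box in $W$ of volume $2h\omega(h)(2Ah)^{k-1}$. Summing over the small cubes,

$$P(B^*\in\beta(K))\le C_12^kA^{k-1}\operatorname{diam}(K)^k\,\omega(h).$$

This tends to zero as $n\to\infty$. Countably many cubes $K$ cover $\mathbb R^k$. $\square$

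PROOF OF THEOREM 2.3. (ii) Let $B$ have a distribution in $\mathcal P_1$. Theorem 2.1, with $\kappa$ columns and $\epsilon=1$, gives an equivalent $B^*$ that satisfies $H_{\rm class}(k)$. Taking $h(b)=\min(\|b\|,M)$ and $M\to\infty$ shows that $E\|B^*\|\le E\|B\|+1$. Thus $B^*$ belongs to the null, and any test rejects equally often under $B$ and $B^*$.

(i) We first check that $\mathcal C_l$ and $\mathcal D_l$ are weakly compact. Both are tight. The bounds on the first moment and on the density are preserved under weak limits.

For $\mathcal C_l$, Markov's inequality shows that a subspace with mass at least $1/l$ is within distance $l^2$ of the origin. Let $\mu_n\to\mu$ in $\mathcal C_l$, with subspaces $L_n$. Along a subsequence, $\operatorname{dist}(\cdot,L_n)\to\operatorname{dist}(\cdot,L)$ locally uniformly for some $k$-dimensional affine subspace $L$. The distribution of $\operatorname{dist}(b,L_n)$ under $\mu_n$ then converges to that of $\operatorname{dist}(b,L)$ under $\mu$. The portmanteau theorem gives $\mu(L)\ge1/l$.

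Let $S(\mu)$ be $S_n(\mu)$ with the sample mean replaced by the expectation. It is continuous in $\mu$. It vanishes exactly when $\mu$ generates the true characteristic function of $(X,Y)$, that is, when $\mu$ is equivalent to the true distribution $\mu_0$.

For fixed $(s,t)$, the summands in $S_n$ are bounded by two and continuous in $\mu$. The uniform law of large numbers and dominated convergence therefore give $\sup|S_n-S|\to0$ in probability on each $\mathcal C_l$ and each $\mathcal D_l$. At $\mu_0$, the summands have mean zero and second moment at most one. Hence $ES_n(\mu_0)\le1/n$ and $P(S_n(\mu_0)>n^{-1/2})\to0$.

By Theorem 2.2(i), no element of $\mathcal C_l$ is equivalent to an element of $\mathcal D_l$. If $\mu_0\in\mathcal P_0(k)$, then $\mu_0\in\mathcal C_l$ for some $l$, and $\inf_{\mathcal D_l}S>0$ by compactness. As the sets are increasing, $\hat l_0\le l<\hat l_1$ with probability approaching one. If $\mu_0\in\mathcal P_1$, then $\mu_0\in\mathcal D_l$ for some $l$, and the same argument gives $\hat l_1\le l<\hat l_0$. $\square$

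### Proofs of Section 3.

We use three classical results.

1. **Borsuk–Ulam.** Every continuous odd map from the sphere $S^m$ to $\mathbb R^m$ has a zero.
2. **Hurwitz–Radon** (see Shapiro [2000]). If $a(m)$ divides $r$, there is a real $r\times r$ matrix $H(z)$, linear in $z\in\mathbb R^{m+1}$, with $H(z)'H(z)=\|z\|^2I_r$.
3. **Adams [1962, Theorem 7.4].** Let $\gamma$ be the tautological line bundle on $\mathbb{RP}^m$. The class $[\gamma]-1$ has order $a(m)$ in the reduced real K-theory of $\mathbb{RP}^m$. In particular, if the sum of $r$ copies of $\gamma$ is trivial, then $a(m)$ divides $r$.

PROOF OF PROPOSITION 1. Points of $\Gamma$ have coordinates $\xi_0=t$ and $\xi_{jl}=tx_j^l$. Hence, on $V$,

$$\xi_{jl}^{p_j}=\xi_0^{p_j-l}\,\xi_{jp_j}^{\,l}. \tag{A.2}$$

It follows that the $m+1$ linear forms $\xi_0,\xi_{1p_1},\dots,\xi_{mp_m}$ have no common zero in $V\setminus\{0\}$. So $\kappa\le m+1$.

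Suppose that $p_1$, say, is even. If $\xi_0+\xi_{1p_1}=0$, then (A.2) gives $\xi_{11}^{p_1}=-\xi_0^{p_1}$, and so $\xi_0=\xi_{1p_1}=0$. We may therefore replace the first two forms by their sum, and $\kappa\le m$.

For the lower bounds, fix $y_1,\dots,y_m>0$, set $x_j=(y_j/t)^{1/p_j}$, and let $t\downarrow0$. The limit has $\xi_{jp_j}=y_j$ and all other coordinates zero. Thus $V$ contains an open subset of an $m$-dimensional subspace. Being algebraic, it contains the whole subspace. Fewer than $m$ linear forms have a nontrivial common zero there, so $\kappa\ge m$.

If all degrees are odd, let $q=\prod_jp_j$ and, for $z=(z_0,\dots,z_m)\in S^m$, define

$$\xi_0=z_0^q,\qquad \xi_{jl}=z_0^{\,q-lq/p_j}z_j^{\,lq/p_j}.$$

For $z_0\neq0$ this is the point with $t=z_0^q$ and $x_j=(z_j/z_0)^{q/p_j}$. By continuity we have an odd map from $S^m$ to $V\setminus\{0\}$. By the Borsuk–Ulam theorem, any $m$ linear forms have a common zero on its image. Hence $\kappa=m+1$. $\square$

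PROOF OF THEOREM 3.1. Let $v(z)$ be the vector of monomials of degree $p$ in $z\in\mathbb R^{m+1}$. Points of $\Gamma$ are $t\otimes v(1,x)$. We claim that

$$V=\{t\otimes v(z):\ t\in\mathbb R^r,\ z\in\mathbb R^{m+1}\}. \tag{A.3}$$

The right side is contained in $V$ by Assumption 4, homogeneity and continuity.

For the converse, identify $\mathbb R^d$ with the tensors in $\mathbb R^r\otimes(\mathbb R^{m+1})^{\otimes p}$ that are symmetric in the last $p$ indices, so that $t\otimes v(z)$ becomes $t\otimes z^{\otimes p}$. The $2\times2$ minors of all flattenings vanish on $\Gamma$, and hence on $V$. A real tensor with this property is a tensor product of real vectors. If it is nonzero, symmetry makes the last $p$ vectors proportional, and the constants can be absorbed in $t$. This proves (A.3). Part (iii) follows, since $V$ is the union of the $r$-dimensional subspaces $\mathbb R^r\otimes v(z)$, $z\ne0$.

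The identity $\Lambda'(t\otimes v(z))=A(z)'t$ matches $d\times k$ matrices $\Lambda$ with $r\times k$ matrices $A(z)$ whose entries are forms of degree $p$. By (A.3), $\Lambda$ is admissible if and only if $A(z)$ has rank $r$ for all $z\ne0$. Thus $\kappa\ge r$. For even $p$, the choice $A(z)=\|z\|^pI_r$ proves (i).

Let $p$ be odd. For fixed $t\neq0$, the map $z\mapsto A(z)'t$ is odd, so $\kappa\ge m+1$ by the Borsuk–Ulam theorem. For the upper bound, let $A(z)'t$ be $\|z\|^{p-1}$ times the vector of the $r+m$ coefficients of the polynomial

$$\Big(\sum_{i=1}^rt_i\lambda^{i-1}\Big)\Big(\sum_{j=0}^mz_j\lambda^j\Big).$$

A product of nonzero polynomials is nonzero, so $\kappa\le r+m$.

If $a(m)$ divides $r$, then $A(z)=\|z\|^{p-1}H(z)$ shows that $\kappa=r$. Conversely, if $\kappa=r$, there is an invertible $A(z)$ on $S^m$ with $A(-z)=-A(z)$. The map $(z,u)\mapsto(z,A(z)u)$ on $S^m\times\mathbb R^r$ carries the identification $(z,u)\sim(-z,u)$ to the identification $(z,u)\sim(-z,-u)$. It is therefore an isomorphism from the trivial bundle on $\mathbb{RP}^m$ to the sum of $r$ copies of $\gamma$. By Adams' theorem, $a(m)$ divides $r$. $\square$

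PROOF OF COROLLARY 3.1. If $\kappa=r$, apply Theorem 2.1. If $\kappa>r$, apply Theorem 2.2(ii) with $k=r$, using Theorem 3.1(iii). For the last claim, put $a(0)=1$. The values $a(0),\dots,a(7)$ are $1,2,4,4,8,8,8,8$, and $a(m+8)=16a(m)$. Hence $a(r-1)>r$ for $r\ge9$, and the cases $2\le r\le8$ are checked directly. $\square$

### Proofs of Section 4.

PROOF OF PROPOSITION 2. By Lemma A.3, $B^*_0+B^*_1x+B^*_2x^2$ has the same distribution as $B_0+B_1x+B_2x^2$ for every real $x$. In particular, $B^*$ is bounded. After translating $x$ we may assume that $x_0=0$.

Let $\sigma$ be the difference between the distributions of $B$ and $B^*$, and let $\nu$ be the common distribution of $B_0$ and $B_0^*$. Define compactly supported signed measures on $\mathbb R$ by

$$\sigma_{jl}(A)=\int 1\{b_0\in A\}\,b_1^jb_2^l\,d\sigma(b).$$

By boundedness, $|\sigma_{jl}|\le C_{jl}\nu$ for some constants $C_{jl}$.

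For smooth $h$, we have $\int h(b_0+b_1x+b_2x^2)\,d\sigma=0$ for all $x$. The Taylor coefficient of $x^n$ at zero gives, in the sense of distributions,

$$\sum_{j+2l=n}\frac{(-1)^{j+l}}{j!\,l!}\,\sigma_{jl}^{(j+l)}=0. \tag{A.4}$$

The orders of differentiation $j+l=n-l$ in this sum are distinct.

Suppose that some measure in (A.4) is nonzero, and let $\sigma_{jl}$ be the nonzero one of highest order. Integrate (A.4) $j+l$ times from $-\infty$. This expresses $\sigma_{jl}$ as a linear combination of primitives, of order at least one, of compactly supported measures. So $\sigma_{jl}$ has a right-continuous density that is not identically zero. The absolute value of this density is bounded away from zero on some interval. Then $\nu$ has a uniform component, which is a contradiction.

Hence all $\sigma_{jl}$ vanish. All moments of $\sigma$ are then zero, and $\sigma=0$ because its support is compact.

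For the last claim, take any density. Restrict it to a large ball and to $\{b_0\in F\}$, where $F$ is a closed nowhere dense set with $P(B_0\in F)$ close to one, and renormalize. The change in $L^1$ is arbitrarily small, and the new distribution of $B_0$ has no uniform component. $\square$

### Technical Appendix.

**Lemma A.1.** *Let $\Lambda$ and $U$ be as in Theorem 2.1. There is a real, continuous, compactly supported function $\rho$ on $\mathbb R^d$ such that $(\mathcal F\rho)(\xi)=E\exp(i\xi'\Lambda U)$ for all $\xi\in V$. In particular, $\int\rho=1$.*

*Proof.* After a linear change of coordinates, $\Lambda=(I_k,0)'$. Put $c=d-k$, and write $b=(u,z)$ and $\xi=(\zeta,\eta)$ with $z,\eta\in\mathbb R^c$. We need $\mathcal F\rho(\xi)=\mathcal Ff_U(\zeta)$ on $V$. If $c=0$, take $\rho=f_U$. Assume $c\ge1$.

*Step 1: an identity on $V$.* Admissibility says that $(0,\eta)\notin V$ for $\eta\ne0$. By compactness of the unit sphere, there are finitely many real homogeneous polynomials $Q_i$ that vanish on $V$ and have no common zero of this form. Let $q=2\max_i\deg Q_i$, and set

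$$Q(\xi)=\sum_iQ_i(\xi)^2\|\xi\|^{q-2\deg Q_i},\qquad Q_0(\eta)=Q(0,\eta),\qquad R=Q_0-Q.$$

Then $Q_0$ is homogeneous of degree $q$ and positive for $\eta\neq0$. Every monomial of $R$ has degree $q$ and contains a coordinate of $\zeta$. So $R$ has degree at most $q-1$ in $\eta$. Moreover,

$$R(\zeta,\eta)=Q_0(\eta)\quad\text{on }V. \tag{A.5}$$

*Step 2: a compactly supported parametrix.* This is the standard construction for an elliptic operator (Hörmander [1990, Theorem 7.1.22]). Let $M=c+1$, and let $\chi\in C_c^\infty(\mathbb R^c)$ equal one near zero. The function $g=(1-\chi)Q_0^{-M}$ satisfies

$$|\partial^\alpha g(\eta)|\le C_\alpha(1+\|\eta\|)^{-qM-|\alpha|}.$$

Since $M>c$, the function $F=\mathcal F^{-1}g$ is of class $C^{(q-1)M}$. Likewise $z^\alpha F$ is of class $C^{(q-1)M+|\alpha|}$, so $F$ is smooth away from the origin. Also $Q_0(D)^MF=\delta_0-\mathcal F^{-1}\chi$, where $\delta_0$ is the Dirac mass.

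Let $w=\chi F$. Terms that contain a derivative of $\chi$ are supported away from the origin and are therefore smooth. Hence $Q_0(D)^Mw=\delta_0-\psi$ for some $\psi\in C_c^\infty(\mathbb R^c)$. Equivalently,

$$Q_0(\eta)^M\,\mathcal Fw(\eta)+\mathcal F\psi(\eta)=1. \tag{A.6}$$

*Step 3: the function $\rho$.* Define

$$\rho_1(u,z)=R(D)^M\big[f_U(u)w(z)\big]+f_U(u)\psi(z).$$

The operator $R(D)^M$ takes at most $(q-1)M$ derivatives in $z$, and $f_U$ is smooth. So $\rho_1$ is continuous and has compact support. By (A.5) and (A.6), for $\xi\in V$,

$$\mathcal F\rho_1(\xi)=\mathcal Ff_U(\zeta)\big[R(\xi)^M\mathcal Fw(\eta)+\mathcal F\psi(\eta)\big]=\mathcal Ff_U(\zeta).$$

As $V=-V$ and $f_U$ is real, the complex conjugate of $\rho_1$ has the same property. Take $\rho=\operatorname{Re}\rho_1$. $\square$

Fix a closed cube $K$ with sides parallel to the axes and center zero, whose interior contains the supports of $\rho$ and $\Lambda U$. Let $|K|$ be its volume, and put $\theta=(2|K|\,\|\rho\|_\infty)^{-1}$. Since $\int\rho=1$, we have $0<\theta\le1/2$.

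**Lemma A.2.** *Let $f\ge0$ be lower semicontinuous with $0<\int f<\infty$, and let $\delta>0$. There are finitely many cubes $K_j=b_j+s_jK\subset\{f>0\}$ of diameter at most $\delta$, and weights $\pi_j>0$, such that*

$$\tilde f(b)=f(b)-\sum_j\pi_js_j^{-d}\rho\big((b-b_j)/s_j\big)$$

*is nonnegative and lower semicontinuous, and $\int\tilde f\le(1-\theta)\int f$.*

*Proof.* For almost every $b$ there is a unique closed dyadic cube of side $2^{-n}$ that contains $b$, for each $n$. By lower semicontinuity, the infimum of $f$ over this cube increases to $f(b)$. Monotone convergence therefore yields finitely many dyadic cubes $K_j=b_j+s_jK$, with disjoint interiors and diameter at most $\delta$, such that

$$c_j=\inf_{K_j}f>0,\qquad\sum_jc_j|K_j|\ge\tfrac12\int f.$$

Put $\pi_j=c_js_j^d/\|\rho\|_\infty$. The $j$th subtracted term is continuous, vanishes outside the interior of $K_j$, and is at most $c_j$. So $\tilde f$ is nonnegative and lower semicontinuous. Finally,

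$$\int f-\int\tilde f=\sum_j\pi_j=2\theta\sum_jc_j|K_j|\ge\theta\int f.\qquad\square$$

**Lemma A.3.** *Let Assumption 1 hold, let $E\exp(\tau\|B\|)<\infty$ for some $\tau>0$, and let $B^*$ be equivalent to $B$. Then $\xi'B^*$ and $\xi'B$ have the same distribution for every $\xi\in V$. The same holds for $\Pi_WB^*$ and $\Pi_WB$ for every linear subspace $W\subset V$.*

*Proof.* We use the moment argument of Cuesta-Albertos et al. [2007]. The first claim holds for $\xi\in\Gamma$. Since $\Gamma$ contains a basis, $B^*$ has moments of all orders. For each $n$, the polynomial $\xi\mapsto E(\xi'B^*)^n-E(\xi'B)^n$ vanishes on $\Gamma$, and hence on $V$. The distribution of $\xi'B$ has an exponential moment, so it is determined by its moments. The second claim follows from the Cramér–Wold theorem on $W$. $\square$
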